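# The Minimax Regret of Tilted Sampling: Posterior Sampling Is Optimal and Optimism Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In tilted sampling, a learner tries to draw actions from the Gibbs distribution of an unknown reward while observing only noisy rewards of its own draws. Existing guarantees have a square-root regime and a logarithmic regime, and their optimality was left open. We show that the minimax regret has three regimes. For reward classes of linear dimension $d$ and metric entropy $\gamma$, with adaptively chosen action sets, it is
$$\min\big\{\sqrt{d\gamma T},\ (\beta d^2\gamma T)^{1/3},\ \beta d\gamma\big\}$$
up to logarithmic factors, once the inverse temperature $\beta$ is at least logarithmic and the horizon $T$ is not too short. This settles the rate for linear rewards and for convex classes of a given eluder dimension. Unmodified posterior sampling attains it under every prior. Optimistic sampling does not, whichever valid confidence sets it uses, and it can lose a factor $\gamma^{1/3}$. The analysis controls each round's error through observations made after that round.

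## 1 Introduction

Fine-tuning a generative model against a reward usually has a distribution as its goal. Given a base measure $\mu$ and a reward $f$, the target is the tilt proportional to $e^{\beta f}\mu$. When $f$ must be learned from the model's own outputs, this is an online problem, which Pedramfar and Ravanbakhsh [1] call *tilted sampling*.

They analyze Upper Confidence Sampling (UCS), which tilts by an upper confidence bound, and TS², which tilts by a posterior draw. For $d$-dimensional linear rewards they bound the regret of both by $\widetilde O(\min\{d\sqrt T,\beta d^2\})$. They leave open a lower bound that matches jointly in the horizon, the temperature and the complexity of the class.

**A third regime.** For linear rewards no such lower bound exists, because the upper bound can be improved. The minimax rate is
$$\widetilde\Theta\Big(d\cdot\min\big\{\sqrt T,\ (\beta T)^{1/3},\ \beta d\big\}\Big).$$
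The earlier bound has one transition, at $T=\beta^2d^2$. In fact, sampling becomes easier than optimization already at $T=\beta^2$, and the regret becomes logarithmic only at $T=\beta^2d^3$.

**Two principles that differ.** An analysis by confidence widths assigns the same guarantee to optimism and to posterior sampling. In the middle regime their worst-case regrets differ by a polynomial factor.

**Contributions.**

- We prove the three-regime bound for TS², for every prior and both directions of KL (Theorem 1). On finite action spaces it also holds without a prior, for a suitable algorithm (Corollary 1).
- We prove a lower bound for all algorithms that matches in $T$, $\beta$, $d$ and $\gamma$ (Theorem 2).
- We show that the two-regime bound is tight for UCS with any valid confidence sets (Theorem 3).

Appendix A discusses related work and the origins of the techniques.

## 2 Problem Setup

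Let $\mathcal F$ be a class of functions $\mathcal A\to[-1,1]$, let $f^*\in\mathcal F$ be unknown, and let $\beta\ge1$ and $T\ge2$. In round $t$ the environment reveals $\mathcal A_t\subseteq\mathcal A$. With $\mu_t=\mu(\cdot\mid\mathcal A_t)$, define
$$S_{\beta,t}(f)(da)\propto e^{\beta f(a)}\mu_t(da),\qquad \pi_t^*=S_{\beta,t}(f^*).$$
The learner chooses a distribution $\pi_t$ on $\mathcal A_t$, draws $A_t\sim\pi_t$, and observes $Y_t=f^*(A_t)+\varepsilon_t$. The noise is conditionally centered and 1-sub-Gaussian.

The environment is *adaptive*: $\mathcal A_t$ may be a randomized function of $f^*$ and the history. The guarantees in [1] hold in this generality. We assume measurability throughout.

**Sampling regret.** Performance is measured by
$$\mathrm{SRegret}(T)=\frac1\beta\sum_{t=1}^T D_{\rm KL}(\pi_t\,\|\,\pi_t^*).$$
Its expectation when $f^*$ is drawn from a prior is $\mathrm{BSRegret}(T)$. Forward-KL regret exchanges the two arguments.

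**Algorithms.** Let $\mathcal H_t$ be generated by the history and $\mathcal A_t$. TS² draws $\tilde f_t$ from the law of $f^*$ given $\mathcal H_t$ and plays $S_{\beta,t}(\tilde f_t)$. UCS forms a confidence set $\mathcal F_t\subseteq\mathcal F$ and plays $S_{\beta,t}(U_t)$, where $U_t=\sup_{f\in\mathcal F_t}f$.

**Complexity.** Put $\delta=T^{-2}$.

**Definition 1.** The class $\mathcal F$ has *complexity* $(d,\gamma)$, with $d,\gamma\ge1$, if:

1. There are $f_0:\mathcal A\to[-1,1]$, $\phi:\mathcal A\to[-2,2]^d$ and $\theta:\mathcal F\to[-2,2]^d$ such that $\|f-f_0-\langle\theta(f),\phi\rangle\|_\infty\le\delta$ for all $f\in\mathcal F$.
2. $\mathcal F$ contains a $\delta$-net in the supremum norm with at most $e^\gamma$ elements.

We write $L=C_0\log(2dT)$ for a large absolute constant $C_0$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $L$.

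Linear rewards with parameters and features in the unit ball of $\mathbb R^d$ have complexity $(d,O(dL))$. The $s$-sparse ones have complexity $(d,O(sL))$. For convex classes, the eluder dimension $\dim_E$ of [7] controls both parameters.

**Proposition 1.** *If $d\ge1$ and $\dim_E(\operatorname{conv}\mathcal F,\delta/(32d))\le d$, then $\mathcal F$ has complexity $(d,O(dL))$.*

The proof is in Appendix B.

## 3 The Minimax Rate of Tilted Sampling

Define
$$\mathsf R=\min\big\{\sqrt{d\gamma T},\ (\beta d^2\gamma T)^{1/3},\ \beta d\gamma\big\}.$$

### 3.1 Posterior Sampling

**Theorem 1 (Bayesian Sampling Regret of TS²).** *Let $\mathcal F$ have complexity $(d,\gamma)$. For every prior and every adaptive environment, TS² satisfies $\mathrm{BSRegret}(T)=\widetilde O(\mathsf R)$. Its expected forward-KL regret obeys the same bound.*

The outer two terms of $\mathsf R$ follow from [1]. The middle term is new. The proof is in Appendix C.

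**Corollary 1.** *If $\mathcal A$ is finite, some algorithm has expected reverse- and forward-KL regret $\widetilde O(\mathsf R)$ for every $f^*\in\mathcal F$ and every adaptive environment. The bound does not depend on $|\mathcal A|$.*

Appendix D derives this by minimax duality.

### 3.2 A Matching Lower Bound

A *linear instance of size $(d,\gamma)$* has a finite action space with uniform $\mu$, standard Gaussian noise, and at most $e^\gamma$ linear reward functions. Its features and parameters lie in the unit ball of $\mathbb R^d$. Below, $C_1$ is a large absolute constant.

**Theorem 2 (Lower Bound).** *Suppose that*
$$C_1L\le\gamma\le d,\qquad \beta\ge C_1L,\qquad T\ge d\gamma,\tag{1}$$
*and that $\beta T\ge d\gamma^2$. There are a linear instance of size $(d,\gamma)$, a prior and an adaptive environment on which every algorithm has $\mathrm{BSRegret}(T)\gtrsim\mathsf R/L^2$.*

### 3.3 The Cost of Optimism

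Call a rule for confidence sets *valid* if $\mathbb P(f^*\in\bigcap_t\mathcal F_t)\ge0.9$ for every $f^*\in\mathcal F$ and every adaptive environment.

**Theorem 3 (Sampling Regret of UCS).** *Under (1), there are a linear instance of size $(d,\gamma)$, a prior and an adaptive environment on which UCS with any valid confidence sets has*
$$\mathrm{BSRegret}(T)\gtrsim L^{-2}\min\{\sqrt{d\gamma T},\ \beta d\gamma\}.$$

Theorems 2 and 3 are proved in Appendices E–G.

**The three regimes.** The middle term of $\mathsf R$ is the smallest when $\beta^2d/\gamma\le T\le\beta^2d\gamma^2$. At $T=\beta^2d\gamma$, UCS can be forced to regret $\widetilde\Omega(\beta d\gamma)$, while TS² always has Bayesian regret $\widetilde O(\beta d\gamma^{2/3})$.

| Class | Bound from [1] | Theorem 1 |
|---|---|---|
| Linear, dimension $d$ | $d\min\{\sqrt T,\beta d\}$ | $d\min\{\sqrt T,(\beta T)^{1/3},\beta d\}$ |
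| Convex, eluder dimension $d$ | $d\min\{\sqrt T,\beta d\}$ | $d\min\{\sqrt T,(\beta T)^{1/3},\beta d\}$ |
| $s$-sparse linear | $\min\{\sqrt{sdT},\beta sd\}$ | $\min\{\sqrt{sdT},(\beta sd^2T)^{1/3},\beta sd\}$ |

*Table 1. Rates without logarithmic factors. The second row uses Proposition 1. Theorem 2 with $\gamma=d$ shows that the first two rows are tight in the worst case, since the linear class is convex and has eluder dimension $\widetilde O(d)$ [7].*

## 4 Beyond Confidence Widths

### 4.1 Certifying a Round with Later Data

With adaptively collected data, even a single linear functional of the parameter may need a confidence interval $\sqrt d$ standard errors wide [11]. The cause is that the action set of round $s$ can depend on earlier noise. It cannot depend on later noise.

For the analysis only, we start a new recursive estimator at each round $s$, with gain $\eta\ge1$ times that of least squares. It splits the posterior error of round $s$ into two parts.

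The first part is determined by later noise. It is of order $\sqrt\eta$ standard errors, with no entropy factor, and it costs $\widetilde O(\eta\beta d)$ in total. The second part is what later actions fail to measure. A telescoping matrix inequality bounds its cost by $\widetilde O(\sqrt{d\gamma T/\eta})$. Balancing the two gives the cube root.

### 4.2 An Inspection Game

The lower bound has $m$ phases. Each offers a safe action and $e^k$ risky actions, with $k\approx\gamma/m$. The risky actions are posterior draws of the parameter, and they are worse than the safe action by $\Delta\approx k/\beta$. In at most one phase, the true parameter is slipped into the list, and its action is better by about $\Delta$.

Inspecting a list takes about $dk/\Delta^2$ risky plays. Inspecting all lists therefore costs $m\beta d$, while ignoring them costs $T\Delta/m$. The two costs meet at the same cube root. An optimistic learner must inspect every list.

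## 5 Limitations and Future Directions

The lower bounds concern reverse KL and the stated parameter ranges, and they rely on adaptive action sets. They are worst-case statements over classes, so particular classes can be easier. For a non-convex class, $d$ may greatly exceed the eluder dimension, and the bound of [1] can then be smaller than ours.

TS² needs the exact posterior, including whatever the action sets reveal about $f^*$. The algorithm in Corollary 1 is not computationally efficient. We have not optimized logarithmic factors.

## Appendix A. Related Works

**Sampling and KL-regularized bandits.** The finite-armed sampling problem appears in [2]. Logarithmic regret under an eluder condition is due to [3], and [1] extends it to posterior sampling and to both directions of KL. Ji et al. [4] determine the rate for $K$ unstructured arms, where only two regimes occur. Wang et al. [5] give eluder-free guarantees for greedy sampling.

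**Adaptive action sets.** Hamidi and Bayati [12] and Lattimore [11] use adaptive designs to bias least squares. The closest result to ours is that of Jin [6], who shows that ordinary linear bandits with $K\ge d$ adaptively chosen actions have minimax regret about $d^{3/4}(\log K)^{1/4}\sqrt T$.

Formally equating $\log K$ with $\beta$ times the regret per round in that formula suggests our middle term for $\gamma=d$ and $T\le\beta^2d^{3/2}$. The middle regime actually extends to $T=\beta^2d^3$. Optimism was already known to be suboptimal in an instance-dependent, asymptotic sense [13]. Theorem 3 concerns the worst case.

**Techniques.** The recursive estimator is a form of the W-decorrelation of [9], and the dyadic decomposition is the Rademacher–Menshov device. Lemma 3 uses a self-normalized inequality of the type in [22]. Lemma 4 refines the information bound of [10], and the covariance bound in (6) is the information-ratio argument of [8]. Lemma 5 uses Pinelis's hyperbolic-cosine method [20], and Lemma 6 is an adaptive form of soft covering [21]. Proposition 1 uses maximal volumes [16]. Corollary 1 follows the duality approach of [17].

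## Appendix B. Proof of Proposition 1

Put $\epsilon=\delta/(32d)$ and $\mathcal D=\operatorname{conv}\mathcal F-\operatorname{conv}\mathcal F$, a symmetric convex set. By the definition of eluder dimension, there are no $d+1$ points such that, for each of them, some $u\in\mathcal D$ exceeds $\epsilon$ there and vanishes at the others.

Let $D_r$ be the supremum of $|\det[u_i(a_j)]_{i,j\le r}|$ over $u_i\in\mathcal D$ and $a_j\in\mathcal A$, with $D_0=1$. If $D_{d+1}>0$, choose such a matrix of order $d+1$ whose determinant exceeds $D_{d+1}/2$ in absolute value. The entries of its inverse are bounded by $2D_d/D_{d+1}$. Scaling the rows of the inverse gives members of $\mathcal D$ that equal $D_{d+1}/(2(d+1)D_d)$ at one $a_j$ and vanish at the rest. Hence $D_{d+1}\le2(d+1)\epsilon D_d$.

Let $r\le d$ be the largest index with $D_r>0$, so that $D_{r+1}\le2(d+1)\epsilon D_r$. Choose $U=[u_i(a_j)]$ of order $r$ with $|\det U|\ge D_r/2$, and set $\phi(a)=U^{-1}(u_i(a))_i$. Cramer's rule gives $\|\phi(a)\|_\infty\le2$. Bordering $U$ by any $u\in\mathcal D$ and any $a$ gives
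$$\Big|u(a)-\sum_ju(a_j)\phi_j(a)\Big|\le\frac{2D_{r+1}}{D_r}\le\frac\delta4 .$$
Fix $f_0\in\mathcal F$ and take $\theta(f)_j=(f-f_0)(a_j)$, padded with zeros. Two functions whose coefficients lie in a common cube of side $\delta/(4d)$ differ by at most $\delta$. This gives the net. ∎

## Appendix C. Proof of Theorem 1

**Notation.** Write $\theta=\theta(f^*)$, and let $\bar\theta_t$, $\bar f_t$, $\bar\pi_t$ be the conditional expectations of $\theta$, $f^*$, $\pi_t^*$ given $\mathcal H_t$. For $t>T$, let $\mathcal H_t$ be the full $\sigma$-field, so that $\bar\theta_t=\theta$.

Let $\mathcal G_t\supseteq\mathcal H_t$ contain $f^*$ and everything generated before the draw of $\tilde f_t$. Under TS², the law of $A_t$ given $\mathcal G_t$ is $\bar\pi_t$. Put
$$V_t=\tfrac1dI+\sum_{s<t}\phi(A_s)\phi(A_s)^\top,\qquad \sigma_t(a)=\min\{1,\|\phi(a)\|_{V_t^{-1}}\},\qquad v_t=\mathbb E\,\sigma_t(A_t)^2 .$$
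The elliptical potential lemma [18, Lemma 11] gives $\sum_t\sigma_t(A_t)^2\le2\log(\det V_{T+1}/\det V_1)\le dL$ for every action sequence.

Fix $\eta\ge1$ and define the $\mathcal H_t$-measurable quantities
$$G_t=\eta V_t^{-1},\qquad \psi_t(a)=\phi(a)\mathbf 1\{\|\phi(a)\|_{G_t}\le1\},\qquad \Sigma_t=\int\psi_t\psi_t^\top d\bar\pi_t .$$
For $s\le\tau\le T$, let $P_{s,\tau}=(I-G_s\Sigma_s)\cdots(I-G_{\tau-1}\Sigma_{\tau-1})$, with $P_{s,s}=I$.

**Lemma 1 (Movement of the posterior mean).** *For deterministic times $t_0<\dots<t_r\le T<t_{r+1}$,*
$$\sum_{i=0}^r\mathbb E\|\bar\theta_{t_{i+1}}-\bar\theta_{t_i}\|^2_{V_{t_i}}\lesssim\gamma .$$

*Proof.* Give each $f$ in the net the weight $\exp\big(-\frac14\sum_{s<t}[(Y_s-f(A_s))^2-\varepsilon_s^2]\big)$, and let $\hat f_t$ be the weighted average. The noise terms cancel on normalizing, so $\hat f_t$ is $\mathcal H_t$-measurable.

With $D=(f-f^*)(A_t)\in[-2,2]$, the weight of $f$ is multiplied by a factor of conditional mean at most $e^{-D^2/8}\le1-D^2/12$. By Jensen's inequality, the expected logarithm of the total weight falls by at least $\mathbb E(\hat f_t-f^*)(A_t)^2/12$ in round $t$. It starts at no more than $\gamma$. Because of the net point nearest to $f^*$, it ends at no less than $-T\delta^2/4$. Thus $\sum_t\mathbb E(\hat f_t-f^*)(A_t)^2\lesssim\gamma$.

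The posterior mean $\bar f_t(A_t)$ predicts at least as well, so
$$\sum_t\mathbb E\langle\theta-\bar\theta_t,\phi(A_t)\rangle^2\lesssim\gamma .$$
Now expand $V_{t_i}$ in the statement and use orthogonality of martingale increments. The term $I/d$ contributes at most $\mathbb E\|\theta\|^2/d\le4$. The term of round $s$ occurs only when $t_i>s$, and it contributes at most $\mathbb E\langle\theta-\bar\theta_s,\phi(A_s)\rangle^2$ in total. ∎

**Lemma 2 (Two telescoping bounds).** *On every sample path,*
$$P_{s,\tau}G_\tau P_{s,\tau}^\top+\sum_{i=s}^{\tau-1}P_{s,i}G_i\Sigma_iG_iP_{s,i}^\top\preceq G_s,\qquad \sum_{s=1}^{\tau}P_{s,\tau}^\top\Sigma_sP_{s,\tau}\preceq\frac2\eta V_\tau .$$

*Proof.* The eigenvalues of $G_i^{1/2}\Sigma_iG_i^{1/2}$ lie in $[0,1]$. On that interval, $(1-x)^2+x\le1$ and $(1-x)^2(1+x)\le1$. Since $G_{i+1}\preceq G_i$, these give
$$P_{s,i+1}G_{i+1}P_{s,i+1}^\top+P_{s,i}G_i\Sigma_iG_iP_{s,i}^\top\preceq P_{s,i}G_iP_{s,i}^\top,$$
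$$P_{s,\tau}^\top(G_s^{-1}+\Sigma_s)P_{s,\tau}\preceq P_{s+1,\tau}^\top G_{s+1}^{-1}P_{s+1,\tau}.$$
Sum the first over $i$ and the second over $s<\tau$. For the term $s=\tau$, use $\Sigma_\tau\preceq G_\tau^{-1}$. ∎

**Lemma 3 (Estimation from later data).** *For $s\le\tau\le T$, we can write $(I-P_{s,\tau})\theta=\hat\theta-\xi-\xi'$, where $\hat\theta$ is $\mathcal H_\tau$-measurable and, with $0/0=0$,*
$$\mathbb E\Big[\exp\frac{\langle\psi_s(a),\xi\rangle^2}{16L^2\eta\,\sigma_s(a)^2}\,\Big|\,\mathcal H_s\Big]\le3\ \text{ for all }a,\qquad \mathbb E\sup_a|\langle\psi_s(a),\xi'\rangle|\lesssim\frac1T .$$

*Proof.* Let $Z_i$ be $Y_i-f_0(A_i)$ clipped to $[-\sqrt L,\sqrt L]$. Its mean given $(\mathcal G_i,A_i)$ is within $2\delta$ of $\langle\theta,\phi(A_i)\rangle$. Write $\mathbb E_i=\mathbb E[\cdot\mid\mathcal G_i]$. With sums over $s\le i<\tau$, define
$$X_i=L^{-1/2}G_s^{-1/2}P_{s,i}G_i\psi_i(A_i)Z_i,\qquad \hat\theta=\sqrt L\,G_s^{1/2}\sum_iX_i,\qquad N=\sum_i(X_i-\mathbb E_iX_i).$$
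Lemma 2 gives $\|G_s^{-1/2}P_{s,i}G_i^{1/2}\|\le1$, $\|X_i\|\le1$ and $\sum_i\mathbb E_iX_iX_i^\top\preceq I$. Since $\sum_iP_{s,i}G_i\Sigma_i=I-P_{s,\tau}$,
$$\hat\theta=(I-P_{s,\tau})\theta+\sqrt L\,G_s^{1/2}N+e,\qquad \sup_a|\langle\psi_s(a),e\rangle|\le2T\delta .$$

We use the matrix Freedman inequality [14, Theorem 1.2]. If a symmetric $d\times d$ martingale has increments $\preceq I$ and predictable variation $\preceq I$, its largest eigenvalue exceeds $x$ with probability at most $d\exp(-x^2/(2+2x/3))$. Applied to $X_iX_i^\top-\mathbb E_iX_iX_i^\top$, it shows that
$$\mathcal E=\Big\{\sum_iX_iX_i^\top\preceq(2L+1)I\Big\}$$
has probability at least $1-de^{-L}$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies that, for $\mathcal H_s$-measurable $z$,
$$\mathbb E\Big[\exp\Big(\langle z,N\rangle-\tfrac12\sum_i\big(\langle z,X_i\rangle^2+\mathbb E_i\langle z,X_i\rangle^2\big)\Big)\,\Big|\,\mathcal H_s\Big]\le1 .$$
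Hence $\mathbb E[e^{\lambda\langle z,N\rangle}\mathbf 1_{\mathcal E}\mid\mathcal H_s]\le e^{2L\lambda^2}$ when $\|z\|\le1$. Integrating over $\lambda\sim\mathcal N(0,1/(8L))$ gives $\mathbb E[e^{\langle z,N\rangle^2/(16L)}\mathbf 1_{\mathcal E}\mid\mathcal H_s]\le\sqrt2$.

Set $\xi=\sqrt L\,G_s^{1/2}N\mathbf 1_{\mathcal E}$ and take $z=G_s^{1/2}\psi_s(a)/(\sqrt\eta\,\sigma_s(a))$. This proves the first bound. The remainder $\xi'=e+\sqrt L\,G_s^{1/2}N\mathbf 1_{\mathcal E^c}$ satisfies the second, because $\|N\|\le2T$. ∎

Put $\nu_s=\pi_s^*-\bar\pi_s$ and $I_s=\mathbb E\,D_{\rm KL}(\pi_s^*\|\bar\pi_s)$.

**Lemma 4 (Decoupling).** *Let $W$ be any random function on $\mathcal A_s$ with $\mathbb E\int e^{W^2}d\bar\pi_s\le3$. Then*
$$\mathbb E\int\sigma_s|W|\,d|\nu_s|\lesssim\sqrt{L\,v_s\,(I_s+e^{-L})}.$$

*Proof.* Since $\sigma_s$ is $\mathcal H_s$-measurable, $\mathbb E\int\sigma_s^2\,d\pi_s^*=\mathbb E\int\sigma_s^2\,d\bar\pi_s=v_s$. Factor the difference of densities as $|p-q|=(\sqrt p+\sqrt q)|\sqrt p-\sqrt q|$. Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\|q)$ give
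$$\mathbb E\int\sigma_s\,d|\nu_s|\le2\sqrt{v_sI_s}.\tag{2}$$
This handles the set where $W^2\le2L$.

For $W'=|W|\mathbf 1\{W^2>2L\}$, we have $W'^2/2\le e^{W'^2/2}-1\le e^{-L}e^{W^2}$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\int W'^2\,d(\pi_s^*+\bar\pi_s)\le2I_s+12e^{-L}.$$
Apply Cauchy–Schwarz once more. ∎

*Proof of Theorem 1.* Let $r_s$ be the expected regret in round $s$, and let $R=\sum_sr_s$. Given $\mathcal H_s$, the functions $f^*$ and $\tilde f_s$ are i.i.d. So the two directions of KL have the same expectation, and the log-partition functions cancel, as in [1, Lemma 5]. Thus
$$r_s=\mathbb E\int(f^*-\bar f_s)\,d\nu_s,\qquad I_s\le\beta r_s,\tag{3}$$
where the inequality is convexity of KL.

**Step 1: truncation.** Let $y_s=\int\psi_s\,d\nu_s$. We have $|\langle\theta-\bar\theta_s,\phi\rangle|\le3$, and $\sqrt\eta\,\sigma_s\ge1$ wherever $\psi_s\ne\phi$. By (2),
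$$r_s\le\mathbb E\langle y_s,\theta-\bar\theta_s\rangle+6\sqrt{\eta v_sI_s}+4\delta .\tag{4}$$

**Step 2: dyadic decomposition.** Let $\tau_j(s)=2^j\lceil s/2^j\rceil$ and $J=\lceil\log_2(T+1)\rceil\le L$. Then
$$\theta-\bar\theta_s=\sum_{j<J}D_{s,j},\qquad D_{s,j}=\bar\theta_{\tau_{j+1}(s)}-\bar\theta_{\tau_j(s)} .$$
A nonzero term equals $\bar\theta_{\tau+2^j}-\bar\theta_\tau$ with $\tau=\tau_j(s)\le T$. Split it as $(I-P_{s,\tau})D_{s,j}+P_{s,\tau}D_{s,j}$.

**Step 3: the measured part.** In Lemma 3, both $P_{s,\tau}$ and $\hat\theta$ are $\mathcal H_\tau$-measurable. Therefore
$$(I-P_{s,\tau})D_{s,j}=\mathbb E[\xi+\xi'\mid\mathcal H_\tau]-\mathbb E[\xi+\xi'\mid\mathcal H_{\tau+2^j}].$$
By Jensen's inequality, these conditional expectations inherit the bounds of Lemma 3. For either conditional expectation $\bar\xi$ of $\xi$, apply Lemma 4 to $W=\langle\psi_s,\bar\xi\rangle/(4L\sqrt\eta\,\sigma_s)$. This gives
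$$\mathbb E\langle y_s,(I-P_{s,\tau})D_{s,j}\rangle\lesssim L^{3/2}\sqrt{\eta v_s(I_s+e^{-L})}+1/T.\tag{5}$$

**Step 4: the unmeasured part.** Given $\mathcal H_s$, the vector $y_s$ is the centered version of $\int\psi_s\,d\pi_s^*$. Hence $\mathbb E[y_sy_s^\top\mid\mathcal H_s]\preceq\Sigma_s$. So $y_s$ lies in the range of $\Sigma_s$ almost surely, and $\mathbb E\|y_s\|^2_{\Sigma_s^\dagger}\le d$.

Fix $j$, apply Cauchy–Schwarz, and group the rounds by $\tau=\tau_j(s)$. Lemmas 2 and 1 give
$$\sum_s\mathbb E\langle y_s,P_{s,\tau}D_{s,j}\rangle\le\sqrt{dT}\Big(\frac2\eta\sum_{\tau\le T,\ 2^j\mid\tau}\mathbb E\|\bar\theta_{\tau+2^j}-\bar\theta_\tau\|_{V_\tau}^2\Big)^{1/2}\lesssim\sqrt{\frac{d\gamma T}\eta}.\tag{6}$$

**Step 5: self-bounding.** Combine (4)–(6), using $\sum_sv_s\le dL$ and $\sum_sI_s\le\beta R$:
$$R\lesssim L^3\sqrt{\eta d(\beta R+1)}+L\sqrt{d\gamma T/\eta}+L .$$
It follows that, for every $\eta\ge1$,
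$$R\lesssim L^6\eta\beta d+L\sqrt{d\gamma T/\eta}.$$
If $\gamma T\ge\beta^2d$, the choice $\eta=(\gamma T/(\beta^2d))^{1/3}$ yields the middle term of $\mathsf R$. Otherwise that term exceeds $\sqrt{d\gamma T}$ and is not needed.

**Step 6: the outer terms.** Theorem 5 of [1] gives
$$R=\widetilde O\big(\min\{\sqrt{(1+\gamma_T)d_ET},\ \beta(1+\gamma_T)d_E\}\big).$$
Here $\gamma_T\lesssim\gamma+L$ is the least-squares confidence parameter of [7]. The quantity $d_E$ is the supremum, over actions $a_t$ and functions $f_t,g_t\in\mathcal F$, of
$$\sum_t\frac{(f_t-g_t)(a_t)^2}{1+\sum_{s<t}(f_t-g_t)(a_s)^2}.$$
Form $V_t$ and $\sigma_t$ from the sequence $(a_t)$. The $t$-th denominator is $\gtrsim1+\|\theta(f_t)-\theta(g_t)\|_{V_t}^2$, so the $t$-th term is $\lesssim\sigma_t(a_t)^2+\delta^2$. Hence $d_E\lesssim dL$. ∎

## Appendix D. Proof of Corollary 1

The learner replaces $Y_t$ by $Z_t=\operatorname{sign}(Y_t-u_t)$, with $u_t$ uniform on $[-\sqrt L,\sqrt L]$. The conditional mean of $Z_t$ is within $O(e^{-L/4})$ of $f^*(A_t)/\sqrt L$.

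Restrict $\pi_t$ to the closed convex hull of $\{S_{\beta,t}(f):f\in\mathcal F\}$. Let the loss be the sum of the two normalized divergences. On this set it is continuous, convex and at most 8. By coupling, at an additive cost $O(1)$, we may assume that the mean of $Z_t$ is exactly $f^*(A_t)/\sqrt L$.

There are now finitely many histories of action sets, actions and signs. Describe a strategy by its realization weights, the products of its action probabilities along each history. These form a compact convex set. Against a fixed $f^*$ and a deterministic rule for the action sets, expected loss is a nonnegative combination of perspectives of convex functions. It is therefore convex and continuous in the weights.

By Fan's minimax theorem [19], the minimax loss equals the supremum of the optimal Bayes loss over finitely supported mixtures of such opponents. Against any mixture, play $\bar\pi_t$. This generates the same law of histories as TS², with no greater loss by convexity. Theorem 1, applied to $\mathcal F/\sqrt L$ at inverse temperature $\beta\sqrt L$, bounds that loss by $\widetilde O(\mathsf R)$.

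Finally, the resulting strategy depends only on the finite history, and the law of $Z_t$ depends only on $f^*(A_t)$. By backward induction, no environment is worse than the worst deterministic rule. ∎

## Appendix E. The Hard Instance

**Parameters.** Assume (1). Let $n=d-1$ and $g=c_0\gamma$, where $c_0\le1/50$ is a small absolute constant and $C_1$ is large relative to $1/c_0$. Choose an integer $m$ and a gap $\Delta$ such that
$$1\le m\le\frac g{40L},\qquad k:=\frac g{4m}\ge10L,\qquad \frac{2k}\beta\le\Delta\le\frac1{50}.\tag{7}$$
Set $M=\lceil e^g\rceil$, $N=\lceil e^k\rceil$, $b=\lfloor nk/(4608L\Delta^2)\rfloor$ and $h=\lfloor T/m\rfloor$. Both $b$ and $h$ are positive.

**Uniform approximation.** Let $\mathcal Q$ consist of the sets $(E_1\cap E_2)\setminus S$ in $\mathbb R^n$, where each $E_i$ is defined by one polynomial inequality of degree at most two and $|S|\le T$. Its VC dimension is $O(d^2+T)$.

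The VC inequality [15, Theorem 8.3.23] and bounded differences give the following for $r$ i.i.d. points from any law. With probability at least $1-e^{-L}$, their empirical measure is within $e^{L/2}/\sqrt r$ of that law on every set in $\mathcal Q$. Call such a sample *accurate*. If a function takes values in $[0,a]$ and has superlevel sets in $\mathcal Q$, an accurate sample estimates its mean within $ae^{L/2}/\sqrt r$.

**The class.** Fix an accurate sample $\mathcal C$ of $M$ points from $Q_0=\mathcal N(0,I_n)$ such that
$$n/2\le\|c\|^2\le2n,\qquad |\langle c,c'\rangle|\le n/6\qquad(c\ne c'\in\mathcal C).$$
These inequalities fail with probability $O(M^2e^{-n/144})$, so such a sample exists when $c_0$ is small.

The unknown parameter is $\vartheta\in\mathcal C$. There is one *safe* action, with reward $4\Delta$. Each $c\in\mathcal C$ is a *risky* action, with reward $12\Delta\langle\vartheta,c\rangle/n$. This is at least $6\Delta$ if $c=\vartheta$ and at most $2\Delta$ otherwise.

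The instance is linear of size $(d,\gamma)$. Its parameter is $(1/2,\vartheta/(2\sqrt n))$, the safe feature is $(8\Delta,0)$, and the risky features are $(0,24\Delta c/\sqrt n)$.

**The environments.** There are $m$ phases. At the start of phase $j$, let $p_j$ be the distribution on $\mathcal C$ proportional to the Gaussian likelihood of the rewards observed so far. Draw a list $c_1,\dots,c_N$ independently from $p_j$. Offer the listed actions and the safe action until $b$ risky plays have occurred or $h$ rounds have passed. After the last phase, offer only the safe action.

We compare three kinds of law for the transcript of lists, policies, actions and rewards.

- Under $\mathbb P_0$, the parameter $\vartheta$ is uniform on $\mathcal C$ and the rule above is followed.
- Under $\mathbb P_j$, for $1\le j\le m$, the same holds, except that a uniformly chosen entry $c_J$ of the $j$-th list is replaced by $\vartheta$.
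- Under the auxiliary law $\mathbb Q$, the unmodified rule is followed with $\vartheta\sim Q_0$.

Under $\mathbb Q$, the posterior $Q_j$ after phase $j$ is Gaussian with covariance at most $I$. Put $\ell_j=dQ_j/dQ_0$ and $q_j=dQ_j/dQ_{j-1}$. Both are exponentials of quadratics.

**Lemma 5.** *Let $0\le i<j\le m$ and $x\ge(j-i)k$. With $\mathbb Q$-probability at least $1-2e^{-L}$,*
$$Q_j\big(dQ_j/dQ_i\le e^{x/4}\big)\ge3/4 .$$

*Proof.* Condition on the first $i$ phases, and use coordinates in which $Q_i$ is standard. Each risky play observes a linear form of squared norm at most $288\Delta^2/n$. These squared norms sum to at most $x/(16L)$. Thus $Q_j=\mathcal N(\hat z,(I+W)^{-1})$ with $W\succeq0$ and $\operatorname{tr}W\le x/(16L)$.

The posterior mean starts at zero and has increments $w\zeta$, where $w$ is predictable and $\zeta$ is conditionally standard normal. The Gaussian update formula gives $\sum\|w\|^2\le x/(16L)$. For all $z$ and $w$,
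$$\mathbb E\cosh(\lambda\|z+w\zeta\|)\le\cosh(\lambda\|z\|)\,e^{\lambda^2\|w\|^2/2}.$$
Indeed, $t\mapsto\cosh(\lambda\sqrt t)$ is convex. Pairing $\zeta$ with $-\zeta$ shows that, for given norms, the left side is largest for parallel $z$ and $w$, where equality holds. Markov's inequality now gives $\|\hat z\|^2\le x/8$ with probability at least $1-2e^{-L}$.

Finally,
$$\log\frac{dQ_j}{dQ_i}(z)\le\tfrac12\operatorname{tr}W+\tfrac12\|\hat z\|^2+\langle\hat z,z-\hat z\rangle .$$
Under $Q_j$, the last term is at most $\|\hat z\|$ with probability at least $3/4$. The right side is then at most $x/4$. ∎

Call $c$ *exposed* in phase $j$ if $\pi_t(c)>1/2$ in some round of that phase.

**Lemma 6.** *Let $\Psi$ be a function of the transcript with values in $[0,1]$. Then*
$$\mathbb E_0[\Psi;\ \vartheta\text{ is never listed}]\ge\tfrac14\mathbb E_{\mathbb Q}\Psi-2e^{-L}.$$
*If $\Psi$ depends only on the first $j$ phases, then also*
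$$\mathbb E_j[\Psi;\ \vartheta\text{ is not exposed in phase }j]\ge\tfrac14\mathbb E_{\mathbb Q}\Psi-2e^{-L}.$$

*Proof.* Put $a=e^{g/16}$. By Bayes' rule, the first left side equals
$$\mathbb E_{\mathbb Q}\Big[\Psi\cdot\frac1M\sum_{c\text{ never listed}}\ell_m(c)\Big].$$
On the event of Lemma 5 with $i=0$, $j=m$ and $x=g/4$, we have $\int\min\{\ell_m,a\}\,dQ_0\ge3/4$. Since $\mathcal C$ is accurate, the factor multiplying $\Psi$ is then at least
$$3/4-ae^{L/2}/\sqrt M-amN/M\ge1/4 .$$
This proves the first claim.

For the second, let $Z=M^{-1}\sum_{c\in\mathcal C}\ell_{j-1}(c)$. This is the density of the first $j-1$ phases under $\mathbb P_j$ with respect to $\mathbb Q$. Given those phases, $\vartheta$ has law $p_j=\ell_{j-1}/(MZ)$ under $\mathbb P_j$. So the modified list is still i.i.d. from $p_j$, the index $J$ is uniform and independent of it, and $\vartheta=c_J$. The rest of the phase has conditional density $q_j(c_J)$.

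Let $S$ be the set of exposed actions, so $|S|\le T$. The second left side equals $\mathbb E_{\mathbb Q}[\Psi\Lambda]$, where
$$\Lambda=\frac ZN\sum_{i=1}^Nq_j(c_i)\mathbf 1\{c_i\notin S\}.$$
Outside an event of $\mathbb Q$-probability $6e^{-L}$, three facts hold:

- $Z\le e^L$, by Markov's inequality.
- The list is an accurate sample from $p_j$.
- $Q_j(\ell_j\le a,\ q_j\le e^{k/4})\ge1/2$, by two applications of Lemma 5.

Truncate $q_j$ at $e^{k/4}$. Accuracy of the list, followed by accuracy of $\mathcal C$, gives
$$\begin{aligned}
\Lambda&\ge\frac1M\sum_{c\in\mathcal C\setminus S}\ell_{j-1}(c)\min\{q_j(c),e^{k/4}\}-e^{3L/2-k/4}\\
&\ge\frac1M\sum_{c\in\mathcal C\setminus S}\min\{\ell_j(c),a\}\,\mathbf 1\{q_j(c)\le e^{k/4}\}-e^{-L}\\
&\ge\frac12-\frac{ae^{L/2}}{\sqrt M}-e^{-L}\ \ge\ \frac14 .
\end{aligned}$$
This proves the second claim. ∎

**From the transcript to regret.** Suppose that one offered action beats all the others by $2\Delta$, and let $E$ be the set of the others. Then $\pi_t^*(E)\le Ne^{-2\beta\Delta}\le e^{-\beta\Delta}$. The Donsker–Varadhan inequality with test function $(\beta\Delta/2)\mathbf 1_E$ gives
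$$\tfrac1\beta D_{\rm KL}(\pi_t\|\pi_t^*)\ge\tfrac\Delta2\big(\pi_t(E)-e^{-k}\big).$$

Let $X=\sum_t\pi_t(\text{risky})$, let $T_j$ be the length of phase $j$, and let $R_j$ be the expected regret under $\mathbb P_j$. When $\vartheta$ is never listed, the safe action is best. In phase $j$ under $\mathbb P_j$, the action $\vartheta$ is best, and $\pi_t(E)\ge1/2$ unless it is exposed. Regret is nonnegative, so Lemma 6 with $\Psi=X/T$ and $\Psi=T_j/T$ gives
$$R_0\ge\tfrac\Delta8\big(\mathbb E_{\mathbb Q}X-\tfrac18\big),\qquad R_j\ge\tfrac\Delta8\big(\mathbb E_{\mathbb Q}T_j-\tfrac18\big)\quad(1\le j\le m).\tag{8}$$

## Appendix F. Proof of Theorem 2

Every phase contains $b$ risky plays or lasts $h$ rounds. Hence
$$\mathbb E_{\mathbb Q}X/b+\sum_j\mathbb E_{\mathbb Q}T_j/h\ge m .$$
Let the environment follow $\mathbb P_0$ with probability $1/2$ and each $\mathbb P_j$ with probability $1/(2m)$. By (8),
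$$\mathrm{BSRegret}(T)\gtrsim\Delta\min\{mb,h\}\gtrsim\min\Big\{\frac{d\gamma}{L\Delta},\ \frac{T\Delta}m\Big\}.\tag{9}$$
Choose
$$\beta_0=\min\Big\{\beta,\sqrt{\tfrac{\gamma T}d}\Big\},\qquad m=\Big\lfloor\min\Big\{\Big(\frac{\gamma T}{\beta_0^2d}\Big)^{1/3},\frac g{40L}\Big\}\Big\rfloor,\qquad \Delta=\frac{2k}{\beta_0}=\frac g{2m\beta_0}.$$
The only part of (7) that needs checking is $m\beta_0\ge25g$. If $\beta_0<\beta$, then $m=1$ and $\beta_0\ge\gamma$, because $T\ge d\gamma$. If $\beta_0=\beta$, it follows from $\beta T\ge d\gamma^2$ and $\beta\ge C_1L$.

Since $m^3\le\gamma T/(\beta_0^2d)$, the right side of (9) is $\gtrsim m\beta_0d/L$. When $\beta_0<\beta$, this equals $\sqrt{d\gamma T}/L$. Otherwise it is $\gtrsim\min\{(\beta d^2\gamma T)^{1/3},\beta d\gamma/L\}/L$. ∎

## Appendix G. Proof of Theorem 3

Take $m=\lfloor g/(40L)\rfloor$, so that $10L\le k\le20L$, and take $\Delta=\max\{2k/\beta,\sqrt{d\gamma/T}/50\}$. Then (7) holds.

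Let $B_j$ be the event that $\pi_t(\text{safe})>1/2$ in some round of phase $j$. In such a round, either $\mathcal F_t$ is empty or every listed action has $U_t(c)<U_t(\text{safe})=4\Delta$, because $\mu_t$ is uniform. Under $\mathbb P_j$, a listed action has reward at least $6\Delta$, so $f^*\notin\mathcal F_t$ in both cases. Validity gives $\mathbb P_j(B_j)\le0.1$, and Lemma 6 then gives $\mathbb Q(B_j)\le1/2$.

Each phase lasts at least $\min\{b,h\}$ rounds. Outside $B_j$, every round of phase $j$ has $\pi_t(\text{risky})\ge1/2$. Therefore $\mathbb E_{\mathbb Q}X\ge m\min\{b,h\}/4$. By (8), the regret of UCS under $\mathbb P_0$ satisfies
$$R_0\gtrsim\min\Big\{\frac{d\gamma}{L\Delta},\ T\Delta\Big\}\gtrsim L^{-2}\min\{\sqrt{d\gamma T},\ \beta d\gamma\}.$$
This is the claimed bound. ∎
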